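\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{assn}[tm]{Assumption}
\newtheorem{df}[tm]{Definition}

\newcommand{\vmax}{v_{\max}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\Fb}{\overline F}

\title{The fastest way through a traffic light with limited jerk:\\
slow switching and repeated stops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bal\'azs, Crane and Tallis found the approach to a red light of random duration that minimises the expected delay. Under a sign condition on the distribution, their car passes through finitely many phases and never restarts after a stop. It may also jump from moderate to maximum braking. We show how far these conclusions extend when the jerk is limited by $J$, both before and after the light turns green. Suppose the jump occurs at a velocity $0<v_c<\vmax$, near a time where the density is $C^2$. As $J\to\infty$, it is replaced by an exponential ramp with time constant $\sqrt{(\vmax-v_c)/J}$, although the car could switch in time $O(1/J)$. Keeping the abrupt switch costs at least a constant times $J^{-3/2}$, and we find the sharp constant. The finite-phase theorem does not extend. We construct a smooth log-concave density, satisfying the sign condition for any car that brakes at least as hard as it accelerates, for which the optimal car stops and restarts infinitely often. This holds for every finite $J$ large enough for the car to stop short of the light and to attain full acceleration from rest. Both effects arise because the jerk limit adds surface tension to the tank-and-water description of the problem.
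\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 49K30, 49K40, 34E15.

\section{Introduction}

\subsection{The problem}

You are cruising at velocity $v_0$ when you see a red light at distance $d$. It will turn green after a random time $T$, whose density $f$ you know. Your velocity must stay in $[0,\vmax]$ and your acceleration in $[-\beta,\alpha]$. You want to reach a distant destination as early as possible on average, without ever passing the light on red.

Bal\'azs, Crane and Tallis \cite{BCT} solved this problem for a car whose acceleration can change instantly. Two features of their answer concern us. First, under a sign condition on $f$, the optimal trajectory has at most four phases of motion, possibly followed by a wait at the light \cite[Theorem 4.3]{BCT}. Second, when $T$ is Exponential, it can be optimal to slow down along an Euler--Lagrange curve and then to slam the brakes, so that the deceleration jumps to $\beta$ \cite[Theorem 6.1]{BCT}.

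A real car has limited \emph{jerk}, the rate of change of acceleration. In \cite[Section 1.3]{BCT} the authors predict that the qualitative features of their solution will persist in more realistic models, in particular the rapid change to maximum braking, and they leave this open. We therefore ask:
\begin{quote}
If the jerk is at most $J$, should you still slam the brakes as quickly as you can? And once you have stopped, should you stay still until the light turns green?
\end{quote}

\subsection{The solution}

The answer to the first question is no, and the answer to the second depends on the regularity of $f$. The reason is that the jerk limit still applies after time $T$. A driver who is braking hard when the light changes needs time to release the brakes, so the cost now depends on the acceleration.

In \cite{BCT}, the region under the velocity graph is pictured as water in a tank. The new term in the cost gives this water a surface tension proportional to $(\vmax-v)/J$. This has the following consequences. The standing assumptions, including two mild lower bounds on $J$, are listed in Section~\ref{sc:setting}.

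\begin{itemize}
\item \emph{The jump disappears even when it is allowed.} Suppose only increases of acceleration are limited, so the brakes can still be applied instantly. For finite $J$, the optimal braking rate is continuous at every interior time where $f$ is continuous (Theorem~\ref{tm:nojump}).

\item \emph{The switch takes time of order $J^{-1/2}$.} Suppose the solution of \cite{BCT} jumps by $\Delta$ from Euler--Lagrange deceleration to maximum braking, at time $t_c$ and velocity $v_c\in(0,\vmax)$, and that $f$ is $C^2$ near $t_c$. As $J\to\infty$, the jump is replaced by an exponential ramp with time constant
\begin{equation}\label{eq:ell}
\ell=\sqrt{(\vmax-v_c)/J}
\end{equation}
(Theorem~\ref{tm:meniscus} and Figure~\ref{fig:ramp}). The change is rapid for large $J$, as predicted, but it uses a vanishing fraction of the available jerk.

\item \emph{Slamming has a price.} In the same situation, any strategy that makes this switch in time $o(J^{-1/2})$ increases the expected arrival time by at least
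\[
(1+o(1))\,\frac{f(t_c)\,\Delta^2\,\ell^3}{6\alpha\vmax},
\]
whatever it does elsewhere. The constant is sharp (Theorem~\ref{tm:price}).

\item \emph{A stop need not be final.} For unbounded $T$, the optimal car stops for good for all large $J$ if and only if $f$ is Lipschitz on some half-line (Theorem~\ref{tm:final}). There is a smooth log-concave density, covered by the finite-phase theorem of \cite{BCT} when $\beta\ge\alpha$, for which the car stops and restarts infinitely often at finite $J$ (Theorem~\ref{tm:example}). For Uniform $T$, the car never stops for good (Theorem~\ref{tm:uniform}).
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.3cm,y=2cm]
\draw[->] (-5,-0.25)--(1.7,-0.25) node[right]{$t$};
\draw[->] (-5,-0.25)--(-5,1.25) node[above]{$a$};
\draw[red,dashed,thick] (-5,1)--(-1,1)--(-1,0)--(0,0);
\draw[blue,thick,domain=-5:0,samples=60] plot(\x,{1-exp(\x)}) -- (1.5,0);
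\node[left] at (-5,1) {$-\beta+\Delta$};
\node[left] at (-5,0) {$-\beta$};
\draw[dotted] (-1,0)--(-1,-0.25) node[below]{$t_J-\ell$};
\draw[dotted] (0,0)--(0,-0.25) node[below]{$t_J$};
\end{tikzpicture}
\caption{The limiting shape of the optimal acceleration (solid), and the best abrupt switch (dashed).}
\label{fig:ramp}
\end{figure}

\subsection{What our model leaves out}

We keep $\alpha$ and $\beta$ independent of the velocity, and we ignore reaction time and fuel. Thus we treat only the jerk part of the question in \cite{BCT}. Our results on the shape and price of the switch are asymptotic in $J$, while the continuity theorem and the example hold at fixed $J$. We do not give a closed formula for the whole optimal trajectory.

\subsection{The general setting}\label{sc:setting}

As in \cite{BCT}, $T$ has finite mean, and $f$ is bounded, non-increasing and positive on $[0,q)$, where $0<q\le\infty$. We set $f=0$ on $[q,\infty)$ and write $\Fb=1-F$ for the tail of $T$. We assume $d>\int_0^q(v_0-\beta t)_+\di t$, so that an emergency stop is not forced.

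A \emph{motion} is a Lipschitz function $v:[0,\infty)\to[0,\vmax]$, with a left-continuous version $a:[0,\infty)\to[-\beta,\alpha]$ of its derivative, such that for all $0\le s<t$,
\begin{equation}\label{eq:jerk}
|a(t)-a(s)|\le J(t-s)\quad\text{(two-sided model)},\qquad\text{or}\qquad
a(t)-a(s)\le J(t-s)\quad\text{(one-sided model)}.
\end{equation}
Every statement applies to both models unless we say otherwise. A \emph{state} is a pair $(v(0),a(0))$ from which some motion starts. We abbreviate
\[
w=\vmax-v,\qquad b=\alpha-a,\qquad \bar b=\alpha+\beta,\qquad D(v)=\int_0^qv\di t .
\]
Let $X_J$ be the set of motions from $(v_0,0)$ with $D(v)<\infty$, and let $W_J=\{v\in X_J:D(v)\le d\}$. The driver follows some $v\in W_J$ until time $T$, and then continues as fast as possible. We call a finite $J$ \emph{admissible} if
\[
J\vmax>\alpha^2\qquad\text{and}\qquad D(v)<d\ \text{ for some }v\in X_J.
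\]
The first condition lets the car attain acceleration $\alpha$ from rest. All large $J$ are admissible (Lemma~\ref{lm:conv}), and every finite $J$ below is assumed admissible. Dropping \eqref{eq:jerk} and the condition $a(0)=0$ gives the classes $X_\infty$ and $W_\infty$ of the original problem. Constants denoted by $C$ or implicit in $O(\cdot)$ do not depend on $J$.

\subsection{Related work}

The closest work is \cite{BCT}, from which we take the problem, the pressure interpretation and the idea of improving a trajectory by moving it towards a preferred curve. That paper credits the question without a braking constraint to P\'alv\"olgyi, and the Euler--Lagrange curves to Carneiro, both on MathOverflow. Other treatments of an uncertain signal include Shanks \cite{Sh} and Gaspard and Vladimirsky \cite{GV}. Flying starts, for a light whose timing is known, are studied by Treiber and Kesting \cite{TK}. We know of no earlier analysis of the jerk-limited version of the problem in \cite{BCT}.

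The fastest jerk-limited change of speed is the standard S-curve of motion planning \cite{BM}. That a small gradient penalty produces a layer whose width is the square root of the penalty is familiar from singular perturbation theory \cite{KKO} and capillarity \cite{Fi}. Here the penalty is not put into the model by hand: it is produced by the hard constraint acting after time $T$.

If the two-sided limit were imposed only during the red phase, the Uniform case would locally become Fuller's problem \cite{Fu}, whose switching times accumulate at a finite time. The stops in our example have a different cause, and they recur once per unit of time.

\section{Action integral and surface tension}

Define the distance lost after the light turns green by
\[
K(v,a)=\inf\Bigl\{\int_0^\infty\bigl(\vmax-u(s)\bigr)\di s:\ u\text{ is a motion from }(v,a)\Bigr\}.
\]

\begin{lm}\label{lm:K}
From every state there is a pointwise largest motion $u^+$, and it equals $\vmax$ from time $w/\alpha+O(1/J)$ onwards. The function $K$ is convex and continuous on the set of states, and $0\le K-w^2/(2\alpha)\le C/J$. If $w>\alpha^2/J$, then
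\begin{equation}\label{eq:K}
K(v,a)=\frac1{2\alpha}\Bigl(w+\frac{b^2}{2J}\Bigr)^2-\frac{b^3}{6J^2}+K_0,
\end{equation}
where $K_0=\alpha^3/(24J^2)$ in the two-sided model and $K_0=0$ in the one-sided model. In the two-sided model, if $a^2\le2Jw$, then $u^+=\vmax$ from time $2w/\alpha+6\sqrt{w/J}$ onwards.
\end{lm}

\begin{proof}
Convex combinations of motions are motions, so $K$ is convex. Every motion $u$ from $(v,a)$ has $\dot u(s)\le\min\{a+Js,\alpha\}$. In the one-sided model, $u^+$ uses this acceleration until it would exceed $\vmax$, and then stays at $\vmax$. Hence
\begin{equation}\label{eq:K1}
K(v,a)=\int_0^\infty G(s,a)_+\di s,\qquad G(s,a)=w-\int_0^s\min\{a+Jr,\alpha\}\di r,
\end{equation}
which is continuous.

In the two-sided model, consider the accelerations
\[
A_\sigma(s)=\min\{a+Js,\ \alpha,\ J(\sigma-s)_+\},\qquad\sigma\ge|a|/J.
\]
The integral of $A_\sigma$ increases continuously and strictly from $a|a|/(2J)$ to infinity. Every state has $a|a|/(2J)\le w$, because $u(s)\ge v+as-Js^2/2$. So exactly one $\sigma$ gives integral $w$. This $\sigma$ depends continuously on the state. Put $u^+(s)=v+\int_0^sA_\sigma$, which never exceeds $\vmax$. Any motion $u$ from $(v,a)$ has $\dot u\le A_\sigma$ until the last ramp of $A_\sigma$ begins. On that ramp $u-u^+$ is convex and is non-positive at both ends. Hence $0\le u\le u^+$, so $u^+$ is the largest motion, and $K$ is continuous.

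If $a^2\le2Jw$, then $u^+\ge\vmax-2w$. The phase with acceleration $\alpha$ therefore lasts at most $2w/\alpha$, and the peak acceleration $m$ satisfies $m^2/(2J)\le2w$. The two ramps last at most $(|a|+2m)/J\le6\sqrt{w/J}$ in total.

In both models, until $u^+$ settles at $\vmax$, its acceleration is $\alpha$ outside a set of length $O(1/J)$. Thus $(w-\alpha s)_+\le\vmax-u^+(s)\le(w-\alpha s+C/J)_+$, which gives the general bounds. Finally, if $w>\alpha^2/J$, then acceleration $\alpha$ is attained. With $\tilde w=w+b^2/(2J)$ we have
\[
\vmax-u^+(s)=(\tilde w-\alpha s)_+-\frac J2\Bigl(\frac bJ-s\Bigr)_+^2+\frac J2\Bigl(\frac\alpha{2J}-\Bigl|s-\frac{\tilde w}\alpha\Bigr|\Bigr)_+^2,
\]
where the last term is absent in the one-sided model. Integrating gives \eqref{eq:K}.
\end{proof}

We place the destination at a position $L$ so far away that $u^+$ always settles at $\vmax$ before reaching it. With $x(t)=\int_0^tv$, the arrival time is $T+\bigl(L-x(T)+K(v(T),a(T))\bigr)/\vmax$. Its expectation is $\mathbb E(T)+(L+S_J(v))/\vmax$, where
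\begin{equation}\label{eq:S}
S_J(v)=\int_0^q\bigl(f\,K(v,a)-\Fb\,v\bigr)\di t.
\end{equation}
This action is convex and is bounded uniformly in $J$. Replacing $K$ by $w^2/(2\alpha)$ gives the action $S_\infty$ of \cite{BCT}, up to normalisation. The Euler--Lagrange curve of $S_\infty+\mu D$ is
\begin{equation}\label{eq:EL}
\gamma_\mu=\vmax-\alpha\,\frac{\mu-\Fb}{f}.
\end{equation}
The constant $B$ of \cite{BCT} is $\alpha(\mu-1)$, and the pressure there is $f\,(v-\gamma_\mu)$.

Where $w>\alpha^2/J$, formula \eqref{eq:K} gives
\begin{equation}\label{eq:grad}
K_v=-\frac1\alpha\Bigl(w+\frac{b^2}{2J}\Bigr),\qquad K_a=-\frac{Q(w,b)}{\alpha J},\qquad Q(w,b):=wb+\frac{b^2(b-\alpha)}{2J},
\end{equation}
and
\begin{equation}\label{eq:hess}
K_{vv}=\frac1\alpha,\qquad K_{va}=\frac b{\alpha J},\qquad K_{aa}=\frac{Q_b}{\alpha J},\qquad Q_b=w+\frac{3b^2-2\alpha b}{2J}>0.
\end{equation}
Suppose $v+\theta\phi\in X_J$ for small $\theta\ge0$, and $\phi$ is supported in a compact interval on which $w>\alpha^2/J$. The derivative of $(S_J+\mu D)(v+\theta\phi)$ at $\theta=0$ is then
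\begin{equation}\label{eq:var}
\int_0^q\Bigl[(\mu-\Fb+fK_v)\phi+fK_a\dot\phi\Bigr]\di t
=\frac1\alpha\int_0^qf\Bigl[\Bigl(v-\gamma_\mu-\frac{b^2}{2J}\Bigr)\phi-\frac QJ\,\dot\phi\Bigr]\di t.
\end{equation}

To see the physical meaning, note that $2\alpha K=w^2+(w/J)(\alpha-\dot v)^2+O(J^{-2})$. The second term penalises the slope of the water surface. Setting \eqref{eq:var} to zero gives $(fw/J)\,\ddot v\approx f\,(v-\gamma_\mu)$, which says that tension times curvature equals pressure. The time $\ell$ in \eqref{eq:ell} is the corresponding capillary length. The proofs below do not rely on this analogy.

\section{Existence and convergence of optimal trajectories}

There is a minimiser $v^*$ of $S_\infty$ on $W_\infty$ \cite[Theorem 3.7]{BCT}. Since $S_\infty$ is quadratic and $W_\infty$ is convex,
\begin{equation}\label{eq:strong}
S_\infty(v)-S_\infty(v^*)\ge\frac1{2\alpha}\int_0^qf\,(v-v^*)^2\di t\qquad(v\in W_\infty).
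\end{equation}

\begin{lm}\label{lm:exist}
The action $S_J$ has a minimiser on $W_J$. For any minimiser $v_J$ there is $\mu_J\ge0$ such that
\begin{equation}\label{eq:mult}
S_J(v_J)\le S_J(u)+\mu_J\bigl(D(u)-d\bigr)\qquad(u\in X_J).
\end{equation}
In particular, $v_J$ minimises $S_J+\mu_JD$ on $X_J$. If $q=\infty$, then $\mu_J>0$.
\end{lm}

\begin{proof}
A minimising sequence has a locally uniformly convergent subsequence. Its derivatives converge almost everywhere, because the functions $v(t)-Jt^2/2$ are concave. The limit is a motion, it lies in $W_J$ by Fatou's lemma, and it is optimal by dominated convergence. Admissibility provides a strictly feasible point, so \eqref{eq:mult} is the multiplier rule for a convex problem \cite[Section 8.3]{Lu}.

Let $q=\infty$. For a motion $v$ from $(v_0,0)$, the quantity $\vmax t-x(t)+K(v(t),a(t))$ is the total distance lost by following $v$ until time $t$ and the largest motion afterwards. It is at least $K(v_0,0)$, with equality for all $t$ when $v$ is the largest motion $u^+$ from $(v_0,0)$. For $v=v_J$ it tends to infinity with $t$. Integrating against $f$ gives $S_J(u^+)<S_J(v_J)$. A motion that follows $u^+$ for long enough and then halts lies in $X_J$ and still beats $v_J$. Hence $\mu_J\ne0$.
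\end{proof}

From now on $v_J$ is any optimal trajectory, $a_J$ is its acceleration, and $\mu_J$ is as in Lemma~\ref{lm:exist}.

\begin{lm}\label{lm:conv}
All large $J$ are admissible, and the following hold as $J\to\infty$.
\begin{enumerate}
\item[(a)] If $u_J\in W_J$ and $S_J(u_J)\le S_J(v_J)+o(1)$, then $u_J\to v^*$ locally uniformly on $[0,q)$. In particular $v_J\to v^*$.
\item[(b)] If $q=\infty$, then $\liminf\mu_J>0$.
\item[(c)] Suppose that on some open subinterval of $(0,q)$ we have $v^*=\gamma_\mu\in C^1$, $0<v^*<\vmax$ and $-\beta<\dot v^*<\alpha$. Then $\mu_J\to\mu$.
\end{enumerate}
\end{lm}

\begin{proof}
Extend $u\in X_\infty$ by $v_0$ to negative times. Put $h=\bar b/J$ and $u^h(t)=h^{-1}\int_{t-h}^tu$. Then $u^h\in X_J$, $\|u^h-u\|_\infty\le C/J$ and $|D(u^h)-D(u)|\le C/J$. Taking $u=(v_0-\beta t)_+$ proves admissibility. By Lemma~\ref{lm:K} and \eqref{eq:mult}, for every $u\in X_\infty$,
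\begin{equation}\label{eq:chain}
S_\infty(v^*)\le S_J(v_J)\le S_\infty(u)+\mu_J\bigl(D(u)-d+C/J\bigr)+C/J.
\end{equation}
The choice $u=(v_0-\beta t)_+$ shows that $\mu_J$ is bounded for large $J$. The choice $u=v^*$ then gives $S_J(v_J)\to S_\infty(v^*)$. As $S_\infty\le S_J$, part (a) follows from \eqref{eq:strong} and the uniform Lipschitz bound.

Let $\mu'$ be a limit point of $\mu_J$. By \eqref{eq:chain}, $v^*$ minimises $S_\infty+\mu'D$ on $X_\infty$. If $q=\infty$, the last paragraph of the preceding proof applies to $S_\infty$ and gives $\mu'>0$. In case (c), smooth variations of both signs supported in the interval give $v^*=\gamma_{\mu'}$ there, so $\mu'=\mu$.
\end{proof}

\section{How fast to slam the brakes?}

\subsection{A jump is not optimal}

The two-sided model forbids jumps of acceleration. The one-sided model permits the jump found in \cite{BCT}, but the optimal driver does not use it.

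\begin{tm}\label{tm:nojump}
In the one-sided model, let $J$ be admissible and let $f$ be continuous at $t_0\in(0,q)$. Then the braking rate $(-a_J)_+$ is continuous at $t_0$. If $v_J(t_0)<\vmax$, then $a_J$ itself is continuous at $t_0$.
\end{tm}

\begin{proof}
The left and right limits $a_l\ge a_r$ of $a_J$ at $t_0$ exist. Write $v=v_J(t_0)$. If the theorem fails, then $a_l>a_r$, and either $w>0$ or $a_r<0$. Let $m=(a_l+a_r)/2$.

The function $G$ in \eqref{eq:K1} is convex and strictly decreasing in $a\le\alpha$ for $s>0$. Moreover, $G(s,a_r)$ is positive for small $s>0$, and so has a first positive zero. Just before this zero, $G(s,a_r)>0>G(s,m)$. The inequality $2G(s,m)_+\le G(s,a_l)_++G(s,a_r)_+$ is therefore strict on an interval, and
\[
\kappa:=K(v,a_l)+K(v,a_r)-2K(v,m)>0.
\]
Near $t_0$, replace $v_J$ by its minimum with the line $v-h(a_l-a_r)/2+m(t-t_0)$. For small $h>0$, this cuts off the corner by a chord whose endpoints are $t_0\pm h+o(h)$. The new trajectory is lower, and its two new jumps of acceleration are downwards, so it lies in $W_J$. The action changes by $-\kappa f(t_0)h+o(h)<0$, a contradiction.
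\end{proof}

\subsection{The meniscus}

For the rest of this section we return to both models and assume that $v^*$ slams the brakes.

\begin{assn}\label{ass:slam}
There are $t_c\in(0,q)$ and $\mu$ such that $f$ is $C^2$ near $t_c$, $v^*=\gamma_\mu$ on a left neighbourhood of $t_c$, and $\dot v^*=-\beta$ on a right neighbourhood. Moreover,
\[
0<v_c:=v^*(t_c)<\vmax,\qquad \Delta:=\dot\gamma_\mu(t_c)+\beta>0.
\]
\end{assn}

This covers the switch for $T\sim\mathrm{Exp}(\lambda)$ in \cite[Theorem 6.1]{BCT}, where $\Delta=\beta-\alpha-\lambda(\vmax-v_c)$. Put $w_c=\vmax-v_c$ and $\ell=\sqrt{w_c/J}$.

\begin{tm}\label{tm:meniscus}
Under Assumption~\ref{ass:slam}, there are $\eta>0$ and times $t_J\to t_c$ with the following properties. For all large $J$, we have $a_J>-\beta$ on $[t_c-\eta,t_J)$ and $a_J=-\beta$ on $[t_J,t_c+\eta]$. Uniformly on $[t_c-\eta,t_J)$, as $J\to\infty$,
\begin{equation}\label{eq:profile}
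a_J(t)=\dot\gamma_\mu(t)-\Delta e^{(t-t_J)/\ell}+o(1),\qquad
\ell\,\dot a_J(t)=-\Delta e^{(t-t_J)/\ell}+o(1).
\end{equation}
In particular, the largest absolute jerk on $[t_c-\eta,t_c+\eta]$ is $(1+o(1))\Delta\sqrt{J/w_c}$.
\end{tm}

The proof has three steps. We first show that the jerk constraint is inactive near $t_c$. This gives a planar differential equation, whose rescaled limits we then classify. Finally we locate the switch.

Write $I_k=[t_c-k\eta,t_c+k\eta]$. By \eqref{eq:EL}, $\dot\gamma_\mu(t_c)=-\alpha+w_c\dot f(t_c)/f(t_c)\le-\alpha$. We can therefore fix $\eta$ so that $I_4\subset(0,q)$, the description in Assumption~\ref{ass:slam} holds on $I_4$, and there
\[
0<v^*<\vmax,\qquad-\beta<\dot\gamma_\mu<\alpha,\qquad|v^*-\gamma_\mu|\le(\vmax-v^*)/4.
\]
We write $v,w,b$ for the quantities belonging to $v_J$, and $\gamma=\gamma_{\mu_J}$. By Lemma~\ref{lm:conv}, $v\to v^*$ uniformly and $\gamma\to\gamma_\mu$ in $C^2$ on $I_4$. In particular, \eqref{eq:K} applies on $I_4$ for large $J$.

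\begin{lm}\label{lm:ode}
For large $J$ there is a function $r$ on $I_4$ with
\begin{equation}\label{eq:r}
\dot r=f\,\bigl(J(\gamma-v)+b^2/2\bigr)
\end{equation}
such that, for $t\in I_3$, $b(t)$ is the point of $[0,\bar b]$ at which $Q(w(t),\cdot)$ is nearest to $r(t)/f(t)$. In particular, $b$ is continuous on $I_3$, and at points of $I_3$ where $0<b<\bar b$,
\begin{equation}\label{eq:YL}
r=fQ(w,b),\qquad \dot b=J\,\frac{\gamma-v}{w}+O(1).
\end{equation}
\end{lm}

\begin{proof}
Let $\mathcal B$ consist of the left-continuous functions $\tilde b$ with values in $[0,\bar b]$ that agree with $b$ outside $I_4$, and for which $\alpha-\tilde b$ satisfies \eqref{eq:jerk}. This set is convex. Note that \eqref{eq:jerk} is preserved by pointwise maxima and minima.

Suppose $\tilde b\in\mathcal B$ and $\int(\tilde b-b)=0$. Then $\phi(t)=\int_0^t(b-\tilde b)$ is supported in $I_4$, and $v+\theta\phi\in X_J$ for small $\theta>0$. For any solution $r$ of \eqref{eq:r}, integration by parts in \eqref{eq:var} gives
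\begin{equation}\label{eq:VI}
\int_{I_4}\bigl(fQ(w,b)-r\bigr)(\tilde b-b)\di t\ge0.
\end{equation}

Let $\psi(t)=\min\{\bar b,\frac J2\operatorname{dist}(t,\mathbb R\setminus I_4)\}$. For large $J$, this equals $\bar b$ on a neighbourhood of $I_3$. Both $\max\{b,\psi\}$ and $\min\{b,\bar b-\psi\}$ lie in $\mathcal B$. The average of $b$ over $[t_c-\eta,t_c]$ converges to a point of $(0,\bar b)$, so $\int(\tilde b-b)$ takes both signs on $\mathcal B$. The linear constraint $\int(\tilde b-b)=0$ therefore has a Lagrange multiplier. Absorbing it into the additive constant in $r$, we obtain \eqref{eq:VI} for every $\tilde b\in\mathcal B$.

For $t\in I_4$, let $\zeta(t)$ be the nearest point described in the statement. It is well defined and continuous because $Q_b>0$. Where $0<\zeta<\bar b$, we have $Q(w,\zeta)=r/f$, and differentiation gives
\[
Q_b(w,\zeta)\,\dot\zeta=\frac{\dot r}f-\frac{\dot f}f\,Q(w,\zeta)-\zeta\dot w=J(\gamma-v)+O(1)
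\]
almost everywhere. Since $Q_b=w+O(1/J)$, this says that $\dot\zeta=J(\gamma-v)/w+O(1)$. By our choice of $\eta$, the function $\zeta$ is $J/2$-Lipschitz for large $J$. Extend it by constants outside $I_4$, and put
\[
\tilde b=\operatorname{median}\bigl\{b,\ \zeta-(\bar b-\psi),\ \zeta+(\bar b-\psi)\bigr\}.
\]
This function lies between $b$ and $\zeta$, belongs to $\mathcal B$, and equals $\zeta$ near $I_3$. Wherever $b\ne\zeta$, the quantity $fQ(w,b)-r$ is non-zero and has the sign of $b-\zeta$. So the integrand in \eqref{eq:VI} is strictly negative wherever $\tilde b\ne b$. It follows that $\tilde b=b$ almost everywhere, and by left-continuity $b=\zeta$ on $I_3$.
\end{proof}

On $I_3$, define the $C^1$ functions
\[
g=\alpha-\dot\gamma,\qquad Z=\frac r{fw}-g,\qquad E=\sqrt J\,(\gamma-v).
\]
Both $g$ and $\bar b-g$ are bounded away from zero for large $J$. Let $\Phi_t(z)$ be the point of $[-g(t),\bar b-g(t)]$ nearest to $z$. Since $Q(w,b)/w=b+O(1/J)$, Lemma~\ref{lm:ode} gives
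\begin{equation}\label{eq:system}
\dot Z=\sqrt J\,\frac Ew-\frac{\frac{\mathrm d}{\mathrm dt}(fw)}{fw}\,Z+O(1),\qquad
\frac{\dot E}{\sqrt J}=b-g=\Phi_t(Z)+O(1/J).
\end{equation}
The coefficient of $Z$ in the first equation is bounded. Also $b-g$ is the derivative of $\gamma-v$, so for every fixed interval $U\subset I_3$,
\begin{equation}\label{eq:weak}
\int_U(b-g)\di t\longrightarrow\int_U\mathbf 1(t>t_c)\,(\dot\gamma_\mu+\beta)\di t.
\end{equation}

\begin{lm}\label{lm:blowup}
Let $J\to\infty$ along a sequence. Suppose that $\tau_J\in I_1$, $\tau_J\to\tau$ and $Z(\tau_J)$ is bounded. Along a subsequence, $(Z,E)(\tau_J+\ell s)$ converges locally uniformly in $s\in\mathbb R$ to a limit $(Z_*,E_*)$. Either this limit is identically zero, or
\[
\tau\ge t_c,\qquad Z_*>0,\quad E_*>0,\qquad Z_*(s)\to\infty\ \text{ as }s\to\infty.
\]
If $\tau=t_c$ and $Z_*(0)=\Delta$, then $Z_*(s)=\Delta e^s$ and $E_*(s)=\sqrt{w_c}\,\Delta e^s$ for $s\le0$.
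\end{lm}

\begin{proof}
Fix a small $\delta>0$ and consider the four components of $\{|Z|\ge\delta,\ |E|\ge\delta\}$. For large $J$, \eqref{eq:system} has two consequences. If $|Z|\ge\delta$, then $b-g$ and $\dot E$ have the sign of $Z$, and $|b-g|\ge\delta/2$. If $|Z|=\delta$ and $|E|\ge\delta$, then $\dot Z$ has the sign of $E$. Hence the two components with $ZE>0$ are invariant forwards in time on $I_3$, and the two with $ZE<0$ are invariant backwards.

A visit during $I_2$ to a component with $ZE<0$ would give $|b-g|\ge\delta/2$, with constant sign, on $[t_c-3\eta,t_c-2\eta]$. A visit during $I_2$ to the component with $Z,E<0$ would give $b-g\le-\delta/2$ on $[t_c+2\eta,t_c+3\eta]$. A visit before time $t_c-\delta$ to the component with $Z,E>0$ would give $b-g\ge\delta/2$ on $[t_c-\delta,t_c]$. By \eqref{eq:weak}, all these visits are impossible for large $J$.

Next we show that $E(\tau_J)$ is bounded. Since $b-g$ is bounded, $E$ changes by $O(1)$ on $[\tau_J-\ell,\tau_J+\ell]$. If $|E(\tau_J)|\to\infty$ along a subsequence, the linear equation for $Z$ gives $Z\to-\infty$ at one end of this interval. That is an excluded visit.

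By \eqref{eq:system} and the Arzel\`a--Ascoli theorem, a subsequence of the rescaled functions converges to a solution on $\mathbb R$ of
\[
Z_*'=\frac{\sqrt{w_c}}{\vmax-v^*(\tau)}\,E_*,\qquad E_*'=\sqrt{w_c}\,\Phi_*(Z_*),
\]
where $\Phi_*$ is the projection onto $[\dot\gamma_\mu(\tau)-\alpha,\ \dot\gamma_\mu(\tau)+\beta]$. As $\delta$ was arbitrary, the limit avoids every open quadrant except the positive one, and it avoids that one too if $\tau<t_c$. From a negative half-axis it would immediately enter the negative quadrant. So $Z_*,E_*\ge0$.

Both functions are then non-decreasing. As $s\to-\infty$ they converge to an equilibrium, which must be $(0,0)$. Near the origin the system is a linear saddle. A non-zero limit is thus its growing exponential solution, until $Z_*$ reaches $\dot\gamma_\mu(\tau)+\beta$. Afterwards $E_*$ keeps increasing, so $Z_*\to\infty$. For $\tau=t_c$, the linear system reads $Z_*''=Z_*$ and $E_*=\sqrt{w_c}\,Z_*'$, which gives the last assertion.
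\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:meniscus}]
Fix a small $\delta>0$. By Lemma~\ref{lm:blowup}, for large $J$ the function $Z$ never equals $-\delta$ on $I_1$, and never equals $\delta$ on $[t_c-\eta,t_c-\delta]$. By continuity and \eqref{eq:weak}, it follows that $Z>-\delta$ on $I_1$ and $|Z|<\delta$ on $[t_c-\eta,t_c-\delta]$. Thus $b>0$ on the first interval and $b<\bar b$ on the second.

Applying \eqref{eq:weak} just to the right of $t_c$, we find times tending to $t_c$ at which $Z=\Delta/2$. The rescaled limits at these times are non-zero, hence unbounded, so $b$ reaches $\bar b$ within a further time $O(\ell)$. Let $t_J$ be the first time in $I_1$ at which $b=\bar b$. We have shown that $t_J$ exists and $t_J\to t_c$.

At $t_J$ we have $r=fQ(w,\bar b)$, so $Z(t_J)\to\Delta$. The last part of Lemma~\ref{lm:blowup} identifies the rescaled limit there. In particular, from time $t_J$ onwards, $(Z,E)$ stays in a forward invariant region $\{Z\ge\delta,E\ge\delta\}$. By \eqref{eq:YL}, $\dot b$ would then be positive wherever $0<b<\bar b$. Hence $b$ stays equal to $\bar b$ until $t_c+\eta$.

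On $[t_c-\eta,t_J]$, the function $Z$ is bounded, and we claim that uniformly
\[
Z(t)=\Delta e^{(t-t_J)/\ell}+o(1),\qquad E(t)=\sqrt{w_c}\,\Delta e^{(t-t_J)/\ell}+o(1).
\]
It suffices to check this along sequences $\tau_J$ for which $(t_J-\tau_J)/\ell$ is bounded or tends to infinity. The first case follows from the rescaled limit at $t_J$. In the second, every rescaled limit at $\tau_J$ is zero, since otherwise $b$ would reach $\bar b$ before $t_J$. This proves the claim. Before $t_J$, \eqref{eq:YL} gives $a_J=\dot\gamma-Z+O(1/J)$ and $\ell\dot a_J=-\sqrt{w_c}\,E/w+O(\ell)$, and \eqref{eq:profile} follows.
\end{proof}

\subsection{The price of slamming}

The obvious way to adapt the solution of \cite{BCT} is to make the switch as fast as the car allows. The next definition includes this, and any other switch completed in time $o(\ell)$ near $t_c$.

\begin{df}
A family $u_J\in W_J$ \emph{slams at $t_c$} if there are times $s_J\to t_c$ such that
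\[
\dot u_J(s_J+\ell s)\longrightarrow-\beta+\Delta\,\mathbf 1(s<0)\qquad\text{for almost every }s\in\mathbb R.
\]
\end{df}

\begin{tm}\label{tm:price}
Under Assumption~\ref{ass:slam}, every family that slams at $t_c$ satisfies
\[
\liminf_{J\to\infty}\frac{S_J(u_J)-S_J(v_J)}{\ell^3}\ge\frac{f(t_c)\Delta^2}{6\alpha}.
\]
There is a family that slams at $t_c$ for which the ratio converges to this value.
\end{tm}

\begin{proof}
\emph{Lower bound.} Pass to a sequence realising the lower limit, which we may assume is finite. By Lemma~\ref{lm:conv}(a), $u_J\to v^*$ uniformly near $t_c$. Put $\phi=u_J-v_J$ and $H(\theta)=S_J(v_J+\theta\phi)$. Fix $R>0$. On the window $|t-s_J|\le R\ell$, by \eqref{eq:hess},
\begin{equation}\label{eq:quad}
f\,\bigl(K_{vv}\phi^2+2K_{va}\phi\dot\phi+K_{aa}\dot\phi^2\bigr)=\frac{f(t_c)+o(1)}\alpha\,\bigl(\phi^2+\ell^2\dot\phi^2\bigr),
\end{equation}
uniformly in $\theta\in[0,1]$. The mixed term is negligible because $K_{va}=O(\ell^2)$. Outside the window, the integrand of $S_J$ is convex. Write $\phi(s_J+\ell s)=-\Delta\ell\,y_J(s)$. Then $H(\theta)-M\theta^2$ is convex for some
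\[
M=\frac{(f(t_c)+o(1))\Delta^2\ell^3}{2\alpha}\int_{-R}^R\bigl(y_J^2+y_J'^2\bigr)\di s.
\]
Optimality of $v_J$ gives $0\le H(\theta)-H(0)\le\theta\bigl(H(1)-H(0)\bigr)-M\theta(1-\theta)$. Dividing by $\theta$ and letting $\theta\to0$ yields $H(1)-H(0)\ge M$.

The functions $y_J$ are therefore locally bounded in $L^2$, and they are uniformly Lipschitz. Along a subsequence, $y_J\to y$ locally uniformly and $(t_J-s_J)/\ell\to\rho\in[-\infty,\infty]$. By Theorem~\ref{tm:meniscus},
\[
y_J'(s)\longrightarrow y'(s)=\mathbf 1(s>0)-\min\{e^{s-\rho},1\}\qquad\text{almost everywhere}.
\]
Letting $R\to\infty$, the lower limit is at least $\frac{f(t_c)\Delta^2}{2\alpha}\int_{\mathbb R}(y^2+y'^2)$. Since this integral is finite, $\rho$ is finite and $y(\pm\infty)=0$. Hence $0=\int y'=\rho-1$, and
\begin{equation}\label{eq:y}
y(s)=s_+-e^{s-1}\quad(s\le1),\qquad y(s)=0\quad(s\ge1).
\end{equation}
Finally, $\int(y^2+y'^2)=\int(y-y')^2=\int_0^1(s-1)^2\di s=1/3$.

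\emph{Sharpness.} Take $s_J=t_J-\ell$ and let $y$ be as in \eqref{eq:y}. There are $y_n\in C_c^\infty((-\infty,1))$ such that $y_n\to y$ in $H^1(\mathbb R)$, $y_n'\to y'$ almost everywhere, and
\begin{equation}\label{eq:yn}
\int y_n=0,\qquad-1/n\le e^{s-1}+y_n'(s)<1\quad(s<1).
\end{equation}
Indeed, for small $\varepsilon>0$ the translate $y(\cdot+\varepsilon)$ vanishes near $1$ and satisfies $1-e^\varepsilon\le e^{s-1}+y'(s+\varepsilon)<1$ for $s<1$. Average such translates with a smooth weight. Then cut off the tail far to the left, and add a low, wide bump there to make the integral zero.

Fix a large $n$, and let $\phi(t)=-\Delta\ell\,y_n((t-s_J)/\ell)$ and $u=v_J+\phi$. Then $D(u)=D(v_J)$. On the support of $\phi$, the jerk of $u$ is $O(1/\ell)=o(J)$, and its acceleration is
\[
-\beta+\Delta\bigl(1-e^{s-1}-y_n'(s)\bigr)+o(1).
\]
By \eqref{eq:yn}, this lies in $(-\beta,\alpha)$, so $u\in W_J$ for large $J$. The first variation \eqref{eq:var} equals $(\alpha J)^{-1}\int(r-fQ)\dot\phi$, which vanishes by \eqref{eq:YL}. Now \eqref{eq:quad} gives
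\[
\frac{S_J(u)-S_J(v_J)}{\ell^3}\longrightarrow\frac{f(t_c)\Delta^2}{2\alpha}\int(y_n^2+y_n'^2).
\]
Letting $n$ grow sufficiently slowly with $J$ produces the required family.
\end{proof}

\section{When to stand still?}

We say that a trajectory \emph{stops for good} if it vanishes on $(t_1,q)$ for some $t_1<q$. Assumption~\ref{ass:slam} is not needed in this section.

\subsection{Two tests}

A stationary car can gain by building up acceleration just before a time at which $f$ falls steeply. The first test makes this precise.

\begin{lm}\label{lm:move}
If $v_J=0$ on an open interval $U\subset(0,\infty)$, then $f$ is Lipschitz on $U$ with constant $\mu_JJ/\vmax$.
\end{lm}

\begin{proof}
Let $0\le\phi\in C_c^\infty(U)$. Then $v_J+\theta\phi\in X_J$ for small $\theta>0$. At rest, $w=\vmax>\alpha^2/J$ and $b=\alpha$, so $K_v<0$ and $K_a=-\vmax/J$. Since \eqref{eq:var} is non-negative,
\[
\frac{\vmax}J\int_Uf\dot\phi\di t\le\mu_J\int_U\phi\di t.
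\]
Thus the non-negative measure $-\mathrm df$ is at most $\mu_JJ/\vmax$ times Lebesgue measure on $U$.
\end{proof}

\begin{lm}\label{lm:rest}
For every $\eta>0$ there is $\varepsilon>0$, independent of $J$, with the following property. Let $[t_1,t_2]\subset(0,q)$ have length greater than $2\eta$. Suppose that on this interval $f$ is Lipschitz, $v_J\le\varepsilon$, $w>\alpha^2/J$, and almost everywhere along $v_J$,
\begin{equation}\label{eq:rest}
\mu_J>\Fb+\frac{2f}\alpha\Bigl(w+\frac{b^2}{2J}\Bigr)+\frac{|\dot f|\,Q(w,b)}{\alpha J}.
\end{equation}
Then $v_J=0$ on $[t_1+\eta,t_2-\eta]$.
\end{lm}

\begin{proof}
Write $v=v_J$ and extend it by $v_0$ to negative times. Concavity of $v(t)-Jt^2/2$ gives $0\le v(t+s)\le v(t)+a(t)s+Js^2/2$ for all real $s$. Hence
\begin{equation}\label{eq:landau}
a(t)^2\le2Jv(t).
\end{equation}

We first construct $u\in X_J$ with $u\le v$, $u=v$ outside $[t_1,t_2]$, and $u=0$ on $[t_1+\eta,t_2-\eta]$. In the one-sided model, take the minimum of $v$ and $\frac j2\operatorname{dist}(t,[t_1+\eta,t_2-\eta])^2$ on $[t_1,t_2]$, where $j=\min\{\alpha^2/\vmax,\alpha/\eta,\beta/\eta\}$. This works for $\varepsilon<j\eta^2/2$.

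In the two-sided model, the reflection $v\mapsto\vmax-v$ and the reversal of time each just exchange $\alpha$ and $\beta$. The construction in Lemma~\ref{lm:K} therefore gives a smallest motion forwards from the state at $t_1$, and a smallest motion backwards from the state at $t_2$. Both lie below $v$. By \eqref{eq:landau}, both come to rest within time $2\varepsilon/\min\{\alpha,\beta\}+6\sqrt{\varepsilon/J}$. Since $J>\alpha^2/\vmax$, this is less than $\eta$ for a suitable $\varepsilon$ independent of $J$. Joining the two motions gives $u$.

Let $\chi=v-u\ge0$. From \eqref{eq:grad} and \eqref{eq:hess} we get the identity $aK_{va}+JK_{aa}=-K_v$. Since $K_{aa}>0$ and $\mathrm da\le J\di t$, the function $t\mapsto K_a(v(t),a(t))$ has bounded variation and satisfies $\mathrm dK_a\le-K_v\di t$. Using \eqref{eq:var} with $\phi=-\chi$ and integrating by parts,
\[
0\ge\int(\mu_J-\Fb+fK_v)\chi\di t-\int\chi\di(fK_a)\ge\int\bigl(\mu_J-\Fb+2fK_v-\dot fK_a\bigr)\chi\di t.
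\]
The last bracket is positive almost everywhere by \eqref{eq:rest}. So $\chi=0$.
\end{proof}

\subsection{Unbounded waiting times}

Let $q=\infty$ and fix $J$. The function $v_J$ is Lipschitz and integrable, so $v_J(t)\to0$ as $t\to\infty$, and $a_J(t)\to0$ by \eqref{eq:landau}. Therefore $w\to\vmax>\alpha^2/J$ and $Q\to\alpha\vmax$, while $f,\Fb\to0$. Lemma~\ref{lm:rest} now gives the following.

\begin{lm}\label{lm:late}
Let $q=\infty$, $\eta>0$ and $0\le\Lambda'<\mu_JJ/\vmax$. For all sufficiently large $t_1$ and all $t_2>t_1+2\eta$, if $f$ is $\Lambda'$-Lipschitz on $[t_1,t_2]$, then $v_J=0$ on $[t_1+\eta,t_2-\eta]$.
\end{lm}

The constants in Lemmas~\ref{lm:move} and~\ref{lm:late} agree, so we obtain a sharp criterion.

\begin{tm}\label{tm:final}
Let $q=\infty$, and let $\Lambda\in[0,\infty]$ be the limit as $t\to\infty$ of the Lipschitz constant of $f$ on $[t,\infty)$. For admissible $J$, an optimal trajectory $v_J$ stops for good if $\Lambda<\mu_JJ/\vmax$, and does not if $\Lambda>\mu_JJ/\vmax$. In particular:
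\begin{itemize}
\item if $\Lambda=0$, it stops for good for every admissible $J$;
\item if $\Lambda<\infty$, it stops for good for all large $J$;
\item if $\Lambda=\infty$, it does not stop for good for any admissible $J$.
\end{itemize}
\end{tm}

\begin{proof}
The first assertion follows from Lemmas~\ref{lm:late} and~\ref{lm:move}. For the consequences, recall that $0<\mu_J<\infty$ by Lemma~\ref{lm:exist}, and that $\liminf\mu_J>0$ by Lemma~\ref{lm:conv}(b).
\end{proof}

The sign condition behind \cite[Theorem 4.3]{BCT} asks that each function $\dot\gamma_\mu+\beta$ either keep its sign or change sign once, from positive to negative. Under that condition, $v^*$ has at most four phases of motion, followed by permanent rest when $q=\infty$. Neither the sign condition nor smoothness is enough to preserve this conclusion.

\begin{tm}\label{tm:example}
There is a strictly decreasing, log-concave, $C^\infty$ density $f$ on $[0,\infty)$, with finite mean, that has the following properties.
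\begin{enumerate}
\item[(a)] It satisfies the sign condition whenever $\beta\ge\alpha$.
\item[(b)] For every admissible $J$, every optimal trajectory $v_J$ and all sufficiently large integers $n$, the car moves at some time in $(n,n+\frac12)$ and is at rest throughout $[n+\frac35,n+\frac9{10}]$.
\end{enumerate}
In particular, the optimal trajectory has infinitely many separate phases of rest and of motion.
\end{tm}

\begin{proof}
We take $f=ce^{-\Psi}$, where $c$ is a normalising constant. Put $m_0=1$ and $\Psi(t)=t$ on $[0,1]$. Given $\Psi$ on $[0,n]$, set
\[
m_n=m_{n-1}+ne^{\Psi(n)}.
\]
Let $\dot\Psi$ rise monotonically from $m_{n-1}$ to $m_n$ on $[n,n+1/(4m_n)]$, joining smoothly at both ends, and stay equal to $m_n$ until $n+1$. Then $\Psi$ is smooth and convex with $\dot\Psi\ge1$, so $f$ has the stated general properties.

The function $p=\frac{\mathrm d}{\mathrm dt}(1/f)=\dot\Psi e^\Psi/c$ is positive and increasing. By \eqref{eq:EL},
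\[
\frac{\dot\gamma_\mu+\beta}{p}=\frac{\beta-\alpha}p-\alpha(\mu-\Fb).
\]
For $\beta\ge\alpha$ the right side is strictly decreasing, exactly as it is for an Exponential density. This proves (a).

At $t=n+1/(4m_n)$ we have $\Psi(t)\le\Psi(n)+1/4$, so $|\dot f(t)|\ge cne^{-1/4}$. For large $n$ this exceeds $\mu_JJ/\vmax$, and by Lemma~\ref{lm:move} the car cannot rest throughout $(n,n+\frac12)$. On $[n+\frac12,n+1]$ we have $\Psi\ge m_n/4$, so $|\dot f|\le cm_ne^{-m_n/4}\to0$. Since $\mu_J>0$, Lemma~\ref{lm:late} with $\eta=1/10$ completes the proof.
\end{proof}

A less smooth but more familiar example is a light whose red phase lasts a Geometric number of unit cycles. Its residual time has a density that is constant between consecutive integers and drops at each positive integer. By the same two lemmas, the optimal car moves in every neighbourhood of every positive integer, and eventually comes to a complete stop within each cycle.

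\subsection{The Uniform case}

For Uniform $T$ with a long red phase, the car in \cite[Section 5]{BCT} decelerates at rate $\alpha$ and then waits at the light. With limited jerk it should leave itself room for a run-up.

\begin{tm}\label{tm:uniform}
Let $T$ be Uniform on $[0,q]$.
\begin{enumerate}
\item[(a)] For every admissible $J$, no optimal trajectory stops for good.
\item[(b)] Suppose that $\beta>\alpha$, and that $v^*(t)=\alpha(t_s-t)_+$ on $(t_0,q)$, where $0\le t_0<t_s<q-\vmax/\alpha$. Let $U$ be a compact subinterval of $(t_s+\vmax/\alpha,q)$. For all large $J$, the optimal car is at rest throughout $U$, strictly short of the light, and it moves off again before time $q$.
\end{enumerate}
\end{tm}

\begin{proof}
If $v_J=0$ on $(t_1,q)$, we may redefine it to be zero on $(t_1,\infty)$ without affecting optimality. Since $f$ jumps at $q$, this contradicts Lemma~\ref{lm:move}.

For (b), the line $\alpha(t_s-t)$ is an Euler--Lagrange curve $\gamma_\mu$. By Lemma~\ref{lm:conv}, $\mu_J\to\mu$ and $v_J\to0$ locally uniformly on $(t_s,q)$. For $t_s+\vmax/\alpha<t<q$ we have $\dot f=0$ and
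\[
\mu-\Fb=\frac f\alpha\bigl(\vmax+\alpha(t-t_s)\bigr)>\frac{2f\vmax}\alpha.
\]
So for large $J$, Lemma~\ref{lm:rest} applies on an interval slightly larger than $U$, and $v_J=0$ on $U$. By (a), the car covers a positive distance between then and time $q$. Since $D(v_J)\le d$, it was short of the light.
\end{proof}

\section{Discussion}

The solution of Bal\'azs, Crane and Tallis is stable under a jerk limit in one sense: the optimal velocities converge to it as $J\to\infty$. Its finer structure is less stable. Under Assumption~\ref{ass:slam}, the switch to maximum braking spreads over a time of order $J^{-1/2}$, and Theorem~\ref{tm:price} gives the exact leading cost of keeping it abrupt. The finite list of phases cannot be extended to any admissible $J$ under the original hypothesis on the distribution. For unbounded $T$, any extension that keeps a final phase of rest must also assume that $f$ is eventually Lipschitz.

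It remains open whether the jerk-limited solution has finitely many phases in the Exponential case, where Theorem~\ref{tm:final} shows that it stops for good. Velocity-dependent acceleration and braking rates also remain to be treated. They can destroy the convexity of $K$, which we used throughout.

\end{document}
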